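# Odds of standing and traveling waves at onset in randomly wired ring networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural-field theory predicts that rings of excitatory and inhibitory neurons with delayed, distance-dependent coupling can lose stability to wave trains. The networks behind this theory are wired at random, which breaks the symmetry of the ring. Here we ask which pattern one large, randomly wired network selects at its first instability. We consider rate neurons with a common delay on a ring of fixed length. Each neuron independently draws a prescribed number of inputs, with weights and symmetric profiles set by the source population. We assume that the field has one pair of critical wave numbers and that, at threshold, the squared synaptic weights onto a neuron sum to less than one.

We prove that the critical mode remains random as the number of neurons tends to infinity, and we compute the law of its directionality for both bounded and growing in-degree. Where the field predicts a wave train, this mode is an exact standing wave with limiting probability greater than $1/\sqrt3$. The constant is optimal. Where the field predicts stationary stripes, the mode drifts slowly with positive probability, even in a single inhibitory population. For the gain function $\tanh$ and sufficiently large in-degrees, these modes give rise to stable nonlinear solutions. Under the same conditions we determine where the standing wave yields to traveling waves. This happens within a range of gains that shrinks as the network grows.

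## 1 Introduction

Electrode arrays and optical recordings show that cortical activity often sweeps across the tissue as a wave, with a direction and regularity that vary between episodes [1, 2]. Models commonly attribute such patterns to distance-dependent connectivity acting together with transmission delays.

Most of the theory concerns neural fields, in which a smooth kernel replaces the individual connections [3, 4]. Senk et al. [4] write this kernel as a sum of connection probabilities with excitatory or inhibitory weights. From the extrema of its Fourier transform they obtain conditions for stripes, bulk oscillations and wave trains. They show that the first instability of a single population is never a wave train, and they test their conditions on randomly wired rings of rate neurons and spiking neurons. Because the field is reflection symmetric, its critical modes come in counter-propagating pairs. The nonlinearity then decides between traveling and standing waves [5, 6].

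Several lines of work address the difference between a field and a network. Avitabile and MacLaurin [7] derive field equations as limits of large disordered networks. Bramburger and Holzer [8] and Medvedev and Pelinovsky [9] prove that Turing bifurcations persist on random ring graphs. These are the closest rigorous results. Their graphs are undirected, so that all eigenvalues remain real. Directed connections can instead set patterns in motion [10, 11], while irregular connections can pin them [10]. Senk et al. suggest that random wiring causes a small drift seen in their simulated stripes. Dangelmayr and Knobloch [12] show that a prescribed imperfection of a ring changes the competition between standing and traveling waves.

In random-matrix theory, a multiple outlying eigenvalue of a dense non-Hermitian matrix is known to split according to a small random matrix [13, 14]. For directed graphs with independent edges, Coste and Stephan [15] locate the outliers at bounded degree, and Hazra and Passuello [16] obtain Gaussian fluctuations at growing degree.

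To our knowledge, nobody has asked how likely a randomly wired ring is to produce a traveling pattern at onset. One might expect large networks simply to follow the field. However, the eigenvectors that emerge from a double eigenvalue depend on the direction of the perturbation and not on its size. In the present work we compute the resulting law for the fixed in-degree wiring of [4] and, for large in-degrees, follow the selected pattern into the nonlinear regime. Our spectral estimates adapt the characteristic-polynomial method of Bordenave, Chafaï and García-Zelada [17], which Coste [18] extended to sparse matrices and Hachem and Louvaris [19] to variance profiles.

Results states the model and the theorems and evaluates examples. Discussion explains their scope, and the Appendix contains the remaining proofs.

## 2 Results

We proceed in four steps. (1) Section 2.1 defines the network and recalls the prediction of the field. (2) Sections 2.2 and 2.3 describe how the critical eigenvalue splits and derive the law of the first pattern. (3) Section 2.4 applies this law to boxcar profiles. (4) Section 2.5 treats the nonlinear network.

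### 2.1 Network model and neural-field prediction

We place $n$ equally spaced sites on a ring of fixed perimeter $L$. There are finitely many populations $Y$, for example E and I. Every site carries the same fixed number of neurons from a given population. Population $Y$ has size $N_Y$, the network has size $N$, and neuron $i$ is located at $x_i$.

Each population has a weight $w_Y\ne0$ and a profile $p_Y$, which is an even probability density of bounded variation on the ring. Every neuron $i$ draws $K_Y$ sources from population $Y$, choosing $j\in Y$ with probability $P_{ij}\propto p_Y(x_i-x_j)$. All draws are independent and with replacement, and each adds $w_Y/K_Y$ to the matrix entry $W_{ij}$. This is the rule of [4], apart from its ban on self-connections. Here, setting $p_Y(0)=0$ removes these together with all other contacts within a site.

All limits refer to $n\to\infty$. The in-degrees $K_Y$ either stay constant or tend to infinity in fixed proportions. The activity obeys

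$$\tau\dot u_i(t)=-u_i(t)+g\sum_jW_{ij}\tanh u_j(t-d),\tag{1}$$

with $\tau,d>0$. The gain $g>0$ is the bifurcation parameter.

An eigenvector $v$ of $W$ with eigenvalue $\zeta$ gives a mode $ve^{\lambda t}$ of the linearization at $u=0$ if

$$D(\lambda):=(1+\tau\lambda)e^{\lambda d}=g\zeta.\tag{2}$$

Roots with $\operatorname{Re}\lambda\ge0$ satisfy $|1+\tau\lambda|\le g|\zeta|$. They are thus absent for small $g$ and can only enter through the imaginary axis. Both the modulus and the phase of $D(i\omega)$ increase with $\omega\ge0$. Hence $\zeta$ first becomes critical at the gain

$$\Gamma(\zeta)=\frac{\sqrt{1+\omega^2\tau^2}}{|\zeta|},\qquad\text{where}\quad\omega d+\arctan\omega\tau=|\arg\zeta|\in[0,\pi].\tag{3}$$

We set $\Gamma(0)=\infty$. The network loses stability at $g_N$, the minimum of $\Gamma$ over the spectrum of $W$.

Let $\omega_c$ be the frequency in Eq 3 for $\arg\zeta=\pi$, and let $c^{\rm crit}=D(i\omega_c)<-1$. In the field, the eigenvalues are the values of the effective profile

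$$c(k)=\sum_Yw_Y\hat p_Y(k),\qquad k\in(2\pi/L)\mathbb Z,$$

where $\hat p_Y$ is the Fourier transform of $p_Y$. We scale the weights so that the field is critical at $g=1$. Throughout, we assume that there is a $k_*>0$ with $c^{\rm crit}<c(k)<1$ for all $k\ne\pm k_*$, and that $c_*=c(k_*)$ falls into one of two cases:

- **(W)** $c_*=c^{\rm crit}$. This is the condition for wave trains in [4].
- **(S)** $c_*=1$. This is the condition for stationary stripes.

### 2.2 Splitting of the critical eigenvalue

The fluctuations of the wiring enter through a second profile, built from squared weights:

$$\theta(k)=\sum_Y\frac{w_Y^2}{K_Y}\hat p_Y(k),\qquad\theta_0=\theta(0),\qquad\theta_*=\sum_Y\frac{w_Y^2}{K_Y}\hat p_Y(k_*)^2.\tag{4}$$

The number $\theta_0$ is the sum of the squared weights of all synapses onto one neuron. For $\theta_0<1$ we define

$$V(k)=\frac{\theta(k)-\theta_*}{c_*^2-\theta(k)},\qquad q=\frac{V(2k_*)}{V(0)},\qquad\epsilon^2=\frac{V(0)}{c_*^2}\sum_Y\frac{w_Y^2\hat p_Y(k_*)^2}{N_Y}.\tag{5}$$

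For growing in-degrees, $q$ denotes the limit of this ratio. The scale $\epsilon$ is of order $\sqrt{\theta_0/N}$, or $(NK)^{-1/2}$ for total in-degree $K$.

We always have $|q|<1$. To see this, take the variances of $\cos k_*r$ and $\sin k_*r$ under $p_Y(r)$ and sum them with weights $w_Y^2/K_Y$. This gives two positive numbers whose sum is $\theta_0-\theta_*$ and whose difference is $\theta(2k_*)-\theta_*$. In addition, $\theta(2k_*)\le\theta_0$.

Write $\langle u,v\rangle=N^{-1}\sum_i\bar u_iv_i$, $e_k(i)=e^{ikx_i}$ and $e_\pm=e_{\pm k_*}$. For a mode $\operatorname{Re}(ve^{i\omega t})$ with $\omega\ge0$, we define two amplitudes and the *directionality*

$$A=\langle e_+,v\rangle,\qquad B=\langle e_-,v\rangle,\qquad\xi=\frac{|A|^2-|B|^2}{|A|^2+|B|^2}.\tag{6}$$

A standing wave has $\xi=0$ and a pure wave train has $|\xi|=1$. Whenever $\xi\ne0$ and $\omega>0$, the crests of the $k_*$ component advance by one wavelength per period. For a periodic solution of Eq 1, we apply Eq 6 to its first temporal harmonic.

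**Proposition 1.** *Assume (W) or (S), and $\theta_0<1$. There is a $\delta>0$ such that, with probability tending to one, $W$ has exactly two eigenvalues with $\Gamma\le1+\delta$. They have the form $c_n(1+\epsilon t)$, with deterministic real $c_n\to c_*$. The two values $t$ and the directions $(A:B)$ of their eigenvectors converge jointly in law to the eigenvalues and eigendirections of*

$$T=\begin{pmatrix}\alpha&\bar\beta\\ \beta&\bar\alpha\end{pmatrix}.\tag{7}$$

*Here $\alpha$ and $\beta$ are independent centered complex Gaussian variables with*

$$\mathbb E|\alpha|^2=\mathbb E|\beta|^2=1,\qquad\mathbb E\alpha^2=q,\qquad\mathbb E\beta^2=0.$$

*For each fixed $k\ne\pm k_*$, these eigenvectors satisfy $\langle e_k,v\rangle/(|A|+|B|)\to0$ in probability.*

The proof is in Section 4.3. From now on we write

$$\alpha=\alpha_0+ia,\qquad b=|\beta|.$$

The variable $a$ measures the net left-right bias of the connections, which favors propagation. The variable $b$ measures their modulation at wave number $2k_*$, which reflects one wave into the other.

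### 2.3 Probabilities of standing and traveling modes

**Theorem 1.** *Assume (W) or (S), and $\theta_0<1$. Then $g_N\to1$ in probability. With probability tending to one, the critical roots at $g_N$ are one simple pair $\pm i\omega_N$ or one simple root at zero. The directionality $\xi_N$ of the critical mode satisfies*

$$\lim_{n\to\infty}\mathbb P(|\xi_N|\le t)=\frac1{\sqrt{1+(1-q)(1-t^2)}},\qquad0\le t\le1.\tag{8}$$

*The probability that the critical eigenvalue of $W$, and hence its eigenvector, is real tends to*

$$P_0=\frac1{\sqrt{2-q}},\qquad\frac1{\sqrt3}<P_0<1.\tag{9}$$

*The constant $1/\sqrt3$ cannot be increased in case (W). In case (S), conditionally on a non-real critical eigenvalue, $\omega_N/\epsilon$ converges in law to a positive random variable.*

*Proof.* The function $\Gamma$ is continuous at $c_*$ with $\Gamma(c_*)=1$, so Proposition 1 gives $g_N\to1$. The eigenvalues of $T$ are $\alpha_0\pm\sqrt{b^2-a^2}$ and are almost surely distinct.

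If $b>|a|$, the two corresponding eigenvalues of the real matrix $W$ have different real parts. They cannot be conjugate to each other, so both are real. The one of larger modulus is critical, and its real eigenvector has $\xi_N=0$.

If $b<|a|$, they form a conjugate pair. An eigenvector of $T$ with eigenvalue $\alpha_0+i\Omega$, where $\Omega^2=a^2-b^2$, satisfies $\bar\beta B=i(\Omega-a)A$. Hence $|B/A|^2=(a-\Omega)/(a+\Omega)$ and $\xi=\Omega/a$. In case (S), Eq 3 gives $\omega_N/\epsilon\to|\Omega|/(\tau+d)$.

In either situation the critical roots are simple, since $D'$ has no zero on the imaginary axis, and the limit of $\xi_N^2$ is $\max(0,1-b^2/a^2)$. The variable $b^2$ is exponential with mean one, and $a$ is an independent Gaussian variable of variance $(1-q)/2$. Therefore

$$\mathbb P\big(b^2\ge(1-t^2)a^2\big)=\mathbb E\,e^{-(1-t^2)a^2}=\big[1+(1-q)(1-t^2)\big]^{-1/2}.$$

This proves Eq 8, and Eq 9 follows from $|q|<1$. Optimality is shown in Section 2.4. ∎

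Table 1 lists the outcomes. A real eigenvector in case (W) means that, in the critical mode, all neurons oscillate exactly in phase or in antiphase. The law in Eq 8 has no mass at $|\xi|=1$, so the limiting mode is almost surely not a pure wave train.

| Prediction of the field | Limiting probability $P_0$ | Limiting probability $1-P_0$ |
|---|---|---|
| (W) wave train | standing wave | partly traveling wave |
| (S) stationary stripes | pinned stripes | stripes drifting at a speed of order $\epsilon$ |

**Table 1. Critical mode of the randomly wired network.**

### 2.4 Application to networks with boxcar profiles

A boxcar of half-width $R$ has $\hat p(k)=\sin(kR)/(kR)$. Senk et al. [4] use $L=1$ mm, $\tau=1.94$ ms, $d=3$ ms, $K_{\rm E}=400$ and $K_{\rm I}=100$, with weights $w_{\rm E}=2.73$ and $w_{\rm I}=-3.42$. Scaling the weights to threshold leaves $q$ unchanged and gives the values in Table 2.

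| Case | $R_{\rm E}$ (mm) | $R_{\rm I}$ (mm) | $k_*L/2\pi$ | $\theta_0$ | $q$ | $P_0$ |
|---|---|---|---|---|---|---|
| (W) | 0.2 | 0.07 | 3 | 0.05 | −0.54 | 0.63 |
| (S) | 0.1 | 0.15 | 4 | 0.10 | 0.05 | 0.72 |

**Table 2. Limiting probabilities from Eq 9 for the wave and stripe settings of [4].**

**A single population.** Let $y_1\approx4.493$ be the first positive root of $\tan y=y$. At this point $\sin y/y$ attains its global minimum $\cos y_1$. Take one inhibitory population with $w=1/\cos y_1\approx-4.60$ on a ring that admits the wave number $k_*=y_1/R$. For $d<0.39\,\tau$ we have $c^{\rm crit}<w$, so (S) holds. For $K\ge22$ we have $\theta_0<1$. Moreover,

$$\hat p(2k_*)=\hat p(k_*)\cos y_1=\hat p(k_*)^2,$$

so $q=0$ for every such $K$. The critical mode of this single population therefore travels, slowly, with limiting probability exactly $1-1/\sqrt2$. This is also the probability that a $2\times2$ matrix of independent standard Gaussian entries has non-real eigenvalues [20].

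**Optimality of the bound.** Take $R_{\rm E}=2R_{\rm I}$ and $w_{\rm I}=-\eta w_{\rm E}$ with $w_{\rm E}>0$. With $y=kR_{\rm I}$,

$$\frac{c}{w_{\rm E}}=\frac{\sin y}{y}(\cos y-\eta)=1-\eta-\frac{4-\eta}6y^2+\frac{16-\eta}{120}y^4+O(y^6).$$

For $\eta=4$, this function equals $-3$ at the origin and has modulus below $3$ elsewhere. On $(0,\pi]$ this holds because $\sin y\,(4-\cos y)$ is nonnegative with derivative $3-2(1-\cos y)^2$. Beyond $\pi$ the modulus is at most $5/\pi$.

For $\eta$ slightly below $4$, the largest modulus is therefore attained at a unique pair of minima $\pm y_*$, and $y_*\to0$ as $\eta\uparrow4$. Choose $L=2\pi R_{\rm I}/y_*$ and a long delay, so that $c^{\rm crit}$ is close to $-1$. After scaling the weights, (W) holds. Fix in-degrees with $\theta_0<1/2$. To leading order,

$$\theta_0-\theta_*\sim\theta_*-\theta(2k_*)\sim\sum_Y\frac{w_Y^2}{3K_Y}(k_*R_Y)^2.$$

Thus $q\to-1$ and $P_0\to1/\sqrt3$.

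### 2.5 Nonlinear selection beyond the onset

When the two eigenvalues in Proposition 1 are real, let $g_N'>g_N$ be the threshold $\Gamma$ of the second one. Stability of a periodic solution means orbital asymptotic stability.

**Theorem 2.** *Assume (W) or (S). There is a constant $K_0$, depending on the other model parameters but not on $n$, such that the following statements hold with probability tending to one if all $K_Y\ge K_0$.*

*(a) The bifurcation of Eq 1 at $g_N$ is a supercritical Hopf or pitchfork bifurcation. For $g$ slightly above $g_N$, there is a stable solution whose leading term is a multiple of the critical mode.*

*(b) Assume (W), condition on a real critical eigenvalue, and fix $s>0$ with $s\ne3/2$. At*

$$g=g_N+s\,(g_N'-g_N)$$

*there is a periodic solution whose directionality tends to zero. It is stable for $s<3/2$ and unstable for $s>3/2$. For $s>3/2$ there are also two stable periodic solutions whose directionalities converge in law to variables $\xi_-(s)<0<\xi_+(s)$. Almost surely, $|\xi_\pm(s)|\to1$ as $s\to\infty$.*

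*(c) Assume (W), condition on a non-real critical eigenvalue, and fix $s>0$. At $g=g_N+s\epsilon$ there is a stable periodic solution whose directionality converges in law to a variable $\xi(s)$. As $s$ runs from $0$ to $\infty$, $|\xi(s)|$ increases from its onset value to $1$.*

The proof reduces the network to two amplitudes. In case (W) we set $g=(c_*/c_n)[1+\epsilon(\mu-\alpha_0)]$ and shift the spatial origin so that $\beta=b$. The amplitude equations are

$$\begin{aligned}\dot A&=\gamma\big[(\mu+ia)A+bB-(|A|^2+2|B|^2)A\big],\\ \dot B&=\gamma\big[(\mu-ia)B+bA-(|B|^2+2|A|^2)B\big].\end{aligned}\tag{10}$$

The factor $\gamma=1+i\chi$ is defined by $D(i\omega_c)/D'(i\omega_c)=\gamma_0\gamma$ with $\gamma_0>0$. Since $\omega_cd>\pi/2$,

$$0<\chi=\frac{\omega_c\tau^2}{\tau+d+d\,\omega_c^2\tau^2}<\frac1{\omega_cd}<\frac2\pi.\tag{11}$$

For $a=b=0$, as in the field, the cross-coupling exceeds the self-coupling, so pure wave trains are stable and standing waves are unstable. Random wiring thus stabilizes the pattern that the field rejects.

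The traveling solutions of Eq 10 lie on the curve

$$\mu=h(\xi):=2\sqrt{\frac{b^2}{1-\xi^2}-a^2}+\chi a\xi.\tag{12}$$

For $b>|a|$, the term $\chi a\xi$ moves the minimum of $h$ away from $\xi=0$. Just below $s=3/2$, a stable traveling wave therefore coexists with the stable standing wave (Section 4.5).

## 3 Discussion

We have determined the first pattern of a randomly wired ring. In the large-network limit the field gives the correct threshold, wavelength and frequency, but it does not determine whether the pattern moves. That depends on a comparison between two fluctuations of the same order, the bias $a$ and the reflection $b$. Their common size cancels, so the outcome remains random however large the network is. Under our assumptions a mode that does not propagate is always the more likely one.

These results are compatible with those of Senk et al. [4]. The standing wave is stable over a range of gains of width about $3\epsilon\sqrt{b^2-a^2}$, and nearly pure wave trains return once the distance from threshold is a large multiple of $\epsilon$. For the wave setting and network size of [4], Eq 5 gives $\epsilon\approx0.0025$, so this range is narrow. Likewise, the drift in a single population has a speed of order $\epsilon$ and disappears in the field. Eq 9 quantifies, at onset, the suggestion in [4] that random wiring can move stripes.

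Theorem 1 uses only Eq 2. It therefore also applies to the linearized spiking network in the low-pass approximation of [4], where the fixed in-degree gives all neurons the same working point. We prove nothing about the spiking dynamics itself, whose noise may blur such a narrow range of gains.

The analysis has further limits. The constant $K_0$ is not explicit, so Theorem 2 covers networks with constant connection probability as $N\to\infty$, but it is not verified for the in-degrees in Table 2. That theorem constructs solutions and decides their local stability, without classifying all attractors. We also do not treat $\theta_0\ge1$, rings whose length grows with $N$, or correlations between the inputs of different neurons. Such correlations can change the answer: a symmetric matrix $W$, for example, always has a real critical eigenvalue.

## 4 Appendix

We use the norms $\|v\|_p=(N^{-1}\sum_i|v_i|^p)^{1/p}$. The symbol $\|\cdot\|_\infty$ denotes the maximum norm and its operator norm, and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm. Products of vectors are entrywise. We write $O_P$ and $o_P$ for bounds in probability, and "with high probability" means with probability tending to one.

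### 4.1 Moments of the connectivity matrix

Write $W=\bar W+\sqrt{\theta_0}\,X$ with $\bar W=\mathbb EW$. The rows of $X$ are independent and centered. The matrix

$$\Theta_{ij}=\frac{w_Y^2}{K_Y\theta_0}P_{ij},\qquad j\in Y,$$

is stochastic, with entries at most $C_0/N$ for some $C_0\ge1$. Its positive powers obey the same bound. The covariance matrix of row $i$ of $X$ is multinomial and is bounded above by $\operatorname{diag}(\Theta_{ij})_j$.

**Lemma 1.** *Let all exponents be fixed, and let all vectors be deterministic with bounded entries.*

*(i) $\limsup_n\mathbb E(\operatorname{tr}X^m)^2\le2C_0^2m^2$ for $m\ge1$.*

*(ii) The joint moments of the variables $Z_m(u,v)=\sqrt N\langle u,X^mv\rangle$, $m\ge1$, obey Wick's formula for centered Gaussian variables up to $o(1)$, with*

$$\mathbb E\,Z_m(u,v)Z_{m'}(u',v')=\delta_{mm'}\langle uu',\Theta^{m-1}\Sigma\rangle+o(1),\qquad\Sigma_i=\mathbb E\,(Xv)_i(Xv')_i.\tag{13}$$

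*(iii) The variables $\|X^mv\|_2^2$, $\|(X^T)^mv\|_2^2$ and $\langle(X^T)^{m_0}u,\prod_{l=1}^3X^{m_l}v_l\rangle$ have variance $O(1/N)$. The first two have mean at most $\|v\|_\infty^2+o(1)$.*

*Proof.* Consider the joint cumulant of $r\ge2$ entries of one row. It vanishes unless all columns belong to one population $Y$. In that case it equals $K_Y(w_Y/(K_Y\sqrt{\theta_0}))^r$ times the joint cumulant of the indicators for a single draw. The prefactor has modulus at most $w_Y^2/(K_Y\theta_0)\le1$. The cumulant of the indicators is $O(N^{-t})$ if $t$ distinct columns occur.

It follows that a product of entries at $\mathsf e$ distinct positions has mean $O(N^{-\mathsf e})$, uniformly in the in-degrees. This mean factorizes over rows and vanishes if some row occurs exactly once. Also,

$$\mathbb EX_{ij}^2=\Theta_{ij}+O(N^{-2}),\qquad|\mathbb EX_{ij}^r|\le\Theta_{ij}+O(N^{-2}).$$

We expand matrix powers into walks and group terms by the pattern of coincidences among their indices. A pattern with $\mathsf v$ distinct vertices and $\mathsf e$ distinct directed edges contributes $O(N^{\mathsf v-\mathsf e})$. Opposite edges count separately, so they form a cycle.

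(i) For two closed walks, every vertex has an outgoing edge, so $\mathsf e\ge\mathsf v$. Equality requires each walk to wind around a simple cycle, with the two cycles equal or disjoint. There are at most $2m^2$ such patterns. Each contributes at most $C_0^2+o(1)$, since $\operatorname{tr}\Theta^t\le C_0$ for $t\ge1$.

(ii) In a moment of order $\ell$, a pattern contributes $O(N^{\mathsf v-\mathsf e-\ell/2})$, and $\mathsf v-\mathsf e$ is at most the number of tree components. Directed walks in a tree are self-avoiding, so a tree component containing only one walk has mean zero. Only patterns made of $\ell/2$ trees with two walks each survive. They factorize, which gives Wick's formula.

The two walks in such a tree must use the same set of rows, so $m=m'$. A tree has at most $m-1$ edges among these $m$ vertices, so both walks visit them in the same order. They can differ only in their final vertex. Summing over these walks gives Eq 13, because dropping the distinctness constraints costs $O(1/N)$.

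(iii) Each variable is $N^{-1}$ times a sum over connected graphs. Terms with disjoint vertex sets are independent. Any other two terms have a connected union, for which $\mathsf v-\mathsf e\le1$, and have covariance $O(N^{-\mathsf e})$. This gives the variance bound. In the first two means only trees survive, and the argument for (ii) gives the upper bound $N^{-1}\sum_{ij}(\Theta^m)_{ij}\|v\|_\infty^2+o(1)$. ∎

### 4.2 Bounds from the characteristic polynomial

The next lemma controls all powers of $X$ at once. The treatment of the determinant follows [17, 18], and the use of permanents follows [19]. We apply both to the adjugate matrix as well.

**Lemma 2.** *Fix $r\in(0,1)$. For deterministic linear maps $\mathcal A,\mathcal B$, which may depend on $n$,*

$$\sup_{m\ge1}\,r^m\|\mathcal AX^m\mathcal B\|_{\rm HS}=O_P\big(N^{-1/2}\|\mathcal A\|_{\rm HS}\|\mathcal B\|_{\rm HS}\big).\tag{14}$$

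*Proof.* Let $F(z)=\det(1-zX)=\sum_J(-z)^{|J|}\det X_J$, where the $X_J$ are the principal submatrices. The term for $J$ is linear in each row indexed by $J$ and involves no other row. Different terms are therefore orthogonal.

The second moment of such a multilinear expression is monotone in the covariance of each row. We may thus bound it by replacing $X$ with a matrix of independent centered entries of variances $\Theta_{ij}$. With $\pi_t=\sum_{|J|=t}\operatorname{per}\Theta_J$, decomposition into cycles gives, for $|z|<1$,

$$\mathbb E|F(z)|^2\le\sum_t\pi_t|z|^{2t}\le\exp\Big(\sum_{m\ge1}\frac{|z|^{2m}}m\operatorname{tr}\Theta^m\Big)\le(1-|z|^2)^{-C_0}.$$

By Montel's theorem, $F$ is tight as a random analytic function on the unit disk. Let $F_\infty$ be a subsequential limit in law. The Taylor coefficients $-\operatorname{tr}X^m/m$ of $\log F$ are polynomials in those of $F$. By Lemma 1(i) and Fatou's lemma, the coefficients of $\log F_\infty$ have second moments at most $2C_0^2$. Its series thus converges almost surely in the unit disk, so $F_\infty$ has no zero there. Consequently $\sup_{|z|\le r}|F(z)|^{-1}=O_P(1)$.

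Next fix vectors $u,v$, and let $X^{(i)}$ be $X$ with column $i$ replaced by $-Xv$. Cramer's rule gives

$$F(z)\big\langle u,[(1-zX)^{-1}-1]v\big\rangle=\frac1N\sum_J(-z)^{|J|}\sum_{i\in J}\bar u_i\det X^{(i)}_J.$$

The terms for different $J$ are again orthogonal, and the same comparison yields

$$\mathbb E|\det X_J^{(i)}|^2\le\sum_{j\notin J\setminus\{i\}}|v_j|^2\sum_\sigma\prod_{l\in J}\Theta_{l\sigma(l)}.$$

Here $\sigma$ runs over the bijections from $J$ to $(J\setminus\{i\})\cup\{j\}$. Each consists of a path of some length $m\ge1$ from $i$ to $j$, closed if $j=i$, and a permutation of the remaining indices. For fixed $i,j$, the sum over all $J$ of size $t$ and all $\sigma$ is therefore at most

$$\sum_{m=1}^t(\Theta^m)_{ij}\,\pi_{t-m}\le\frac{C_0}N\sum_{l<t}\pi_l.$$

The Cauchy–Schwarz inequality in $i\in J$ costs a factor $t$. Since $\pi_t$ grows subexponentially, uniformly in $n$, we obtain for $|z|\le r$

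$$\mathbb E\big|F(z)\langle u,[(1-zX)^{-1}-1]v\rangle\big|^2\le\frac{C_r}N\|u\|_2^2\|v\|_2^2.\tag{15}$$

Summation over orthonormal bases gives the corresponding Hilbert–Schmidt bound for $F(z)\mathcal A[(1-zX)^{-1}-1]\mathcal B$. Cauchy's formula on $|z|=r$, together with the bound on $1/F$, proves Eq 14. ∎

### 4.3 Reduction to the critical pair

This section proves Proposition 1.

**The mean connectivity.** Let $k$ run over the $n$ wave numbers in $(-\pi n/L,\pi n/L]$. The real numbers $\hat P_Y(k)=\sum_{j\in Y}P_{ij}e^{ik(x_j-x_i)}$ converge to $\hat p_Y(k)$ for fixed $k$. Bounded variation and summation by parts give $|\hat P_Y(k)|\le C/(1+|k|)$. Define

$$f_k(j)=\frac N{N_Y}w_Y\hat P_Y(k)e^{ikx_j}\quad(j\in Y),\qquad c_n(k)=\sum_Yw_Y\hat P_Y(k).$$

Then $\bar W=\sum_ke_k\langle f_k,\cdot\rangle$ and $\langle f_k,e_{k'}\rangle=c_n(k)\delta_{kk'}$. Put $c_n=c_n(k_*)$ and $f_\pm=f_{\pm k_*}$.

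We split $\bar W=\mathcal{EF}+\mathcal{UV}$. The critical part is given by

$$\mathcal E(A,B)=Ae_++Be_-,\qquad\mathcal Fv=(\langle f_+,v\rangle,\langle f_-,v\rangle).$$

The remaining wave numbers $k\ne\pm k_*$ enter through

$$\mathcal Uy=\sum_k(1+|k|)^{-1/2}y_ke_k,\qquad(\mathcal Vv)_k=(1+|k|)^{1/2}\langle f_k,v\rangle.$$

We have $\mathcal{FE}=c_n$, $\mathcal{FU}=0$ and $\mathcal{VE}=0$. The maps $\mathcal U$ and $\mathcal V$ have Hilbert–Schmidt norms $O(\sqrt{\log N})$. For large $n$, the matrix $\mathcal{VU}$ is diagonal with entries in a fixed compact interval $I\subset(c^{\rm crit},1)$.

**The resolvent.** Choose $\delta\in(0,1)$ so small that $(1+\delta)\sqrt{\theta_0}<1$ and that the closed set

$$\mathcal Z=\{\zeta:\Gamma(\zeta)\le1+\delta\}$$

is disjoint from $I$. This set contains a neighborhood of $c_*$, and $|\zeta|\ge1/(1+\delta)$ on it. By Lemma 2, the series

$$G(\zeta)=\sum_{m\ge0}(\sqrt{\theta_0}/\zeta)^mX^m$$

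converges on $\mathcal Z$ with high probability. Uniformly on $\mathcal Z$,

$$\|\mathcal A(G-1)\mathcal B\|_{\rm HS}=O_P\big(\epsilon\,\|\mathcal A\|_{\rm HS}\|\mathcal B\|_{\rm HS}\big).\tag{16}$$

In particular, $\zeta-\mathcal VG\mathcal U$ has a uniformly bounded inverse. The matrix $W_0=W-\mathcal{EF}$ therefore has no eigenvalue in $\mathcal Z$, and

$$G_0(\zeta):=(1-W_0/\zeta)^{-1}=G+G\,\mathcal U(\zeta-\mathcal VG\mathcal U)^{-1}\mathcal VG.\tag{17}$$

The eigenvalues of $W$ in $\mathcal Z$ are thus, with multiplicity, the zeros of $\det(\zeta-M(\zeta))$, where

$$M(\zeta)=\mathcal FG_0(\zeta)\mathcal E=c_n+\mathcal F(G(\zeta)-1)\mathcal E+O_P(\epsilon^2\log N).\tag{18}$$

Their eigenvectors are $G_0(\zeta)\mathcal E\Psi$ with $M(\zeta)\Psi=\zeta\Psi$.

By Eq 16, $M-c_n=O_P(\epsilon)$ on $\mathcal Z$, so all these eigenvalues lie within $O_P(\epsilon)$ of $c_n$. Cauchy's estimate gives $M'=O_P(\epsilon)$ near $c_*$. For $\zeta=c_n(1+\epsilon t)$ we obtain, locally uniformly in $t$,

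$$\frac{\zeta-M(\zeta)}{\epsilon c_n}=t-T_n+o_P(1),\qquad T_n=\frac{\mathcal F(G(c_n)-1)\mathcal E}{\epsilon c_n}.\tag{19}$$

**The Gaussian limit.** Since $G(c_n)$ is real, $T_n$ has the form of Eq 7. Its entries are series in the variables $Z_m(f_\pm,e_\pm)$. Lemma 2 controls the tails of these series, and Lemma 1(ii) gives Gaussian limits for the partial sums.

For $v=e_k$ and $v'=e_{k'}$ with $k,k'\in\{\pm k_*\}$, the quantities in Eq 13 are

$$\Sigma=\Big(\frac{\theta(k+k')-\theta_*}{\theta_0}+o(1)\Big)e_{k+k'},\qquad\Theta e_{k+k'}=\Big(\frac{\theta(k+k')}{\theta_0}+o(1)\Big)e_{k+k'}.$$

For $l,l'\in\{\pm k_*\}$, the product $\langle f_lf_{l'},e_{k+k'}\rangle$ equals $\|f_+\|_2^2$ if $l+l'=k+k'$, and otherwise vanishes for large $n$. Also,

$$\frac{\|f_+\|_2^2}N=\sum_Y\frac{w_Y^2\hat P_Y(k_*)^2}{N_Y},\qquad\sum_{m\ge1}\frac{\theta(k)^{m-1}(\theta(k)-\theta_*)}{c_*^{2m}}=V(k).$$

With Eq 5, the limit $T$ of $T_n$ therefore satisfies

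$$\mathbb E\,T_{lk}T_{l'k'}=\mathbf 1[l+l'=k+k']\,\frac{V(k+k')}{V(0)}.$$

These are the covariances in Proposition 1. They include $\mathbb E\alpha\beta=\mathbb E\alpha\bar\beta=0$, which gives independence.

**Conclusion.** It suffices to prove convergence along a further subsequence of any given subsequence. By Skorokhod's theorem we may then assume that $T_n\to T$ almost surely, and that the finitely many $O_P$ and $o_P$ bounds in use hold almost surely. We adopt this convention in Section 4.6 as well.

Hurwitz's theorem applied to Eq 19 gives exactly two zeros, which converge to the eigenvalues of $T$. These are distinct, so the directions of the vectors $\Psi$ converge too. Finally, Eqs 16 and 17 give $\langle e_k,G_0\mathcal E\Psi\rangle=\langle e_k,\mathcal E\Psi\rangle+o(|\Psi|)$ for each fixed $k$. ∎

### 4.4 Estimates for the nonlinear terms

At bounded in-degree, the entries of an eigenvector keep fluctuating around a sinusoid as $N\to\infty$. We show that this changes the cubic terms only by a common real factor. Define

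$$v_\pm=G(c_n)e_\pm,\qquad l_\pm=c_n^{-1}G(c_n)^Tf_\pm.$$

Lemma 2 gives $\langle l_\sigma,v_{\sigma'}\rangle=\delta_{\sigma\sigma'}+o_P(1)$ for signs $\sigma,\sigma'=\pm1$.

**Lemma 3.** *For every $\eta\in(0,1)$ there is a $K_0$ such that the following hold with high probability if all $K_Y\ge K_0$. On $\mathcal Z$,*

$$\|G\|_\infty,\ \|G_0\|_\infty\le H:=N^{5\eta}.\tag{20}$$

*Furthermore, there is a real, possibly random, $\kappa\in[1/2,3/2]$ with*

$$\langle l_\sigma,v_{\sigma_1}v_{\sigma_2}v_{\sigma_3}\rangle=\kappa\,\mathbf 1[\sigma=\sigma_1+\sigma_2+\sigma_3]+o_P(1).\tag{21}$$

*Proof.* The fixed in-degree gives $\|\sqrt{\theta_0}X\|_\infty\le w_0:=2\sum_Y|w_Y|$. Lemma 2 with $\mathcal A=\mathcal B=1$ gives, with high probability and for all $m\ge1$,

$$\|X^m\|_\infty\le\sqrt N\,\|X^m\|_{\rm HS}\le N^22^m.$$

A weighted geometric mean of the two bounds is

$$\|(\sqrt{\theta_0}X)^m\|_\infty\le N^{2\eta}\big[w_0^{1-\eta}(2\sqrt{\theta_0})^\eta\big]^m.$$

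For large $K_0$ the bracket is at most $1/4$. Since $|\zeta|\ge1/2$ on $\mathcal Z$, we get $\|G\|_\infty\le2N^{2\eta}$. Eq 17 then gives Eq 20, because $\|\mathcal Uy\|_\infty\le C\sqrt{\log N}\,|y|$ and $|\mathcal Vv|\le C\sqrt{\log N}\,\|v\|_\infty$.

Next, with high probability and for all $m\ge1$,

$$\|X^me_\pm\|_2\le2^m,\qquad\|(X^T)^mf_\pm\|_2\le2^m\|f_\pm\|_\infty.$$

Indeed, Lemma 1(iii) covers any fixed number of exponents. Lemma 2 with $r=3/4$ covers all sufficiently large exponents, outside an event of arbitrarily small probability. The inequality $\|v\|_6\le\|v\|_2^{1/3}\|v\|_\infty^{2/3}$ now gives

$$\|(\sqrt{\theta_0}X)^me_\pm\|_6\le(C\theta_0^{1/6})^m,$$

with $C$ independent of the in-degrees.

Expand the four resolvents in Eq 21. The term of order zero is the indicator. By Hölder's inequality, each term of total order $m$ is at most $C(C\theta_0^{1/6})^m$. For large $K_0$, the series converges uniformly and the terms of positive order sum to at most $1/2$ in modulus.

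By Lemma 1(iii), each term differs from its mean by $o_P(1)$. Rotation by one site preserves the law of $X$, so for large $n$ this mean vanishes unless $\sigma=\sigma_1+\sigma_2+\sigma_3$. Reflection also preserves the law and conjugates the term, so the mean is real. The only surviving coefficients are $\langle l_+,v_+^2v_-\rangle$ and its conjugate. We take $\kappa$ to be their real part. ∎

### 4.5 Solutions of the amplitude equations

Assume $b>0$ and $b\ne|a|$. Introduce

$$A/B=e^z,\qquad z=z_1+iz_2,\qquad\varrho=2|A||B|.$$

Then $\xi=\tanh z_1$ and $S:=|A|^2+|B|^2=\varrho\cosh z_1$. Modulo the common phase of $A$ and $B$, Eq 10 becomes

$$\dot z=\gamma\,(\varrho\sinh z_1+2ia-2b\sinh z),\qquad\dot\varrho/\varrho=2\mu-3S+2b\operatorname{Re}(\gamma\cosh z).\tag{22}$$

Equilibria of Eq 22 correspond to solutions $\Psi e^{i\Omega t}$ of Eq 10, with $\Psi=(A,B)$.

**Standing waves.** Let $b>|a|$ and $\Delta=\sqrt{b^2-a^2}$. For $\mu>-\Delta$ there is an equilibrium with

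$$z_1=0,\qquad b\sin z_2=a,\qquad b\cos z_2=\Delta,\qquad S=\tfrac23(\mu+\Delta).$$

Its Jacobian is block triangular. One eigenvalue is $-3S$. The block for $z$ has trace $S-4\Delta$ and determinant $2|\gamma|^2\Delta(2\Delta-S)$. The equilibrium is therefore a hyperbolic sink for $\mu<2\Delta$ and a hyperbolic saddle for $\mu>2\Delta$.

**Traveling waves.** For $z_1\ne0$, the condition $\dot z=0$ is equivalent to

$$S=2b\cosh z_1\cos z_2,\qquad a=b\cosh z_1\sin z_2.$$

Hence $S^2+4a^2=4b^2/(1-\xi^2)$ and $2b\cosh z=S+2ia\xi$. The condition $\dot\varrho=0$ becomes $\mu=S+\chi a\xi$, which is Eq 12. Conversely, every root $\xi\ne0$ of Eq 12 with $S>0$ gives an equilibrium.

Put $\nu=2a/S$ and $y=\nu\xi$. In the variables $(z_1,z_2,\log\varrho)$, the Jacobian is $S$ times

$$\begin{pmatrix}\chi y&y+\chi&\xi\\-y&\chi y-1&\chi\xi\\-2\xi-\chi\nu&-\nu-\chi\xi&-3\end{pmatrix}.$$

This matrix has characteristic polynomial $\Lambda^3+a_1\Lambda^2+a_2\Lambda+a_3$, with

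$$\begin{aligned}a_1&=4-2\chi y,\\a_2&=(1+\chi^2)y^2+(2+\chi^2)\xi^2+3-4\chi y,\\a_3&=(1+\chi^2)\big[2y^2+2\xi^2+\chi y(1-\xi^2)\big]=\frac{2(1+\chi^2)(1-\xi^2)}S\,\xi h'(\xi).\end{aligned}$$

Suppose $y\le1$. Eq 11 gives $\chi<0.64$, so $a_1\ge2.72$ and $3-4\chi y\ge0.44$. Therefore

$$a_1a_2-a_3\ge2.72\cdot0.44-1.41\cdot0.64>0.$$

By the Routh–Hurwitz criterion, an equilibrium with $y\le1$ and $\xi h'(\xi)>0$ is a hyperbolic sink.

If $b>|a|$, the formula for $S$ gives $y^2<1-\xi^2$. The function

$$h(\xi)=2\sqrt{\Delta^2+b^2\xi^2/(1-\xi^2)}+\chi a\xi$$

is strictly convex, equals $2\Delta$ at zero, and diverges at $\pm1$. For $\mu>2\Delta$, Eq 12 thus has one root of each sign. Both are sinks, because $\xi h'(\xi)\ge h(\xi)-h(0)>0$, and they approach $\pm1$ as $\mu\to\infty$. If $a\ne0$, then $\min h<2\Delta$, and the outer root is also a sink for $\min h<\mu<2\Delta$.

If $b<|a|$, then $y^2>1-\xi^2$. On the side $a\xi<0$ we have $y<0$ and $2y^2>\chi|y|(1-\xi^2)$, so $a_3>0$. This entire branch consists of sinks. Along it, $h$ increases from $-\chi\sqrt{a^2-b^2}$ to infinity as $|\xi|$ increases from $\sqrt{1-b^2/a^2}$ to $1$.

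### 4.6 Transfer to the network

This section proves Theorem 2. We write $O^*(\epsilon)$ for a quantity bounded by $C\epsilon H^p$ with an absolute exponent $p$. Only finitely many exponents occur, and $\epsilon=O(N^{-1/2})$. We can therefore fix $\eta$ in Lemma 3 so that all these quantities tend to zero. This choice determines $K_0$.

For $\zeta-c_n=O^*(\epsilon)$, Eqs 16, 17 and 20 and the resolvent identity give, in the maximum norm,

$$G_0(\zeta)e_\pm=v_\pm+O^*(\epsilon),\qquad c_n^{-1}\mathcal FG_0(\zeta)=(\langle l_+,\cdot\rangle,\langle l_-,\cdot\rangle)+O^*(\epsilon).\tag{23}$$

For $v=Av_++Bv_-$, Eq 21 shows that $(\langle l_\pm,|v|^2v\rangle)=\kappa\,\mathcal N(\Psi)+o(1)$, where

$$\mathcal N(\Psi)=\big((|A|^2+2|B|^2)A,\ (|B|^2+2|A|^2)B\big).$$

The substitution $(A,B)\mapsto(Ae^{i\phi},Be^{-i\phi})$ commutes with $\mathcal N$ and preserves $\xi$. We may thus take $\beta=b$, which makes $T$ complex symmetric.

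**Direction of the first bifurcation.** For a fixed network, Theorem 1 provides simple critical roots, with all other roots stable. They cross the imaginary axis at the velocity $\lambda'=d\lambda/d\log g=D(i\omega_N)/D'(i\omega_N)$, whose limit has positive real part.

Let $v,l$ be the right and left eigenvectors of the critical eigenvalue. Since $\tanh$ has no quadratic term, the standard center-manifold formula for delay equations [21, Chapters IX and X] gives the cubic Hopf coefficient

$$-\lambda'Q,\qquad Q=\frac{\langle l,|v|^2v\rangle}{\langle l,v\rangle}.$$

For a root at zero, the pitchfork coefficient is one third of this. If the coefficient has negative real part, the bifurcation is supercritical and the new solutions are stable.

Let $\Psi$ be the limiting right eigenvector of $T$. The left eigenvector is $\Psi^T$, so Eqs 21 and 23 give

$$\frac Q\kappa\to\frac{\Psi^T\mathcal N(\Psi)}{\Psi^T\Psi}=\frac S2\Big(3-\xi\,\frac{A^2-B^2}{A^2+B^2}\Big).$$

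The denominator is nonzero because the eigenvalue is simple. If $b>|a|$, then $\xi=0$ and the limit is $3S/2$. If $b<|a|$, then $B/A$ is purely imaginary and the limit is $S$. Both are positive, which proves (a).

**Existence of periodic solutions.** Assume (W), and let $g=(c_*/c_n)[1+\epsilon(\mu-\alpha_0)+o(\epsilon)]$. We show that each hyperbolic equilibrium of Eq 22 yields a periodic solution of Eq 1 with the same stability and limiting directionality.

We work in the Banach algebra of $2\pi$-periodic functions $U(\phi)=\sum_jU_je^{ij\phi}$ with norm $\sum_j\|U_j\|_\infty$. For real $U$, set

$$\tanh u(t)=\sqrt{\epsilon/\kappa}\;U(\omega t),\qquad\omega=\omega_c+\epsilon\gamma_0\Omega.$$

Then $u=\sqrt{\epsilon/\kappa}\,(U+\epsilon\Phi(U))$. On balls of radius $CH$, we have $\Phi(U)=U^3/(3\kappa)+O^*(\epsilon)$, also after one differentiation. Eq 1 is equivalent to

$$(1-W/\zeta_j)U_j=-\epsilon\,\Phi(U)_j,\qquad\zeta_j=D(ij\omega)/g.\tag{24}$$

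All $\zeta_j$ lie in $\mathcal Z$, since $\Gamma(\zeta_j)\le g$. For $|j|\ne1$ they stay away from $c_*$, so the inverse

$$(1-W/\zeta_j)^{-1}=G_0+G_0\mathcal E(\zeta_j-M)^{-1}\mathcal FG_0$$

has norm at most $CH^2$. For $j=1$, put $\Psi=\zeta_1^{-1}\mathcal FU_1$. That equation is then equivalent to the pair

$$U_1=G_0(\zeta_1)\big(\mathcal E\Psi-\epsilon\Phi(U)_1\big),\qquad\big(\zeta_1-M(\zeta_1)\big)\Psi+\epsilon\,\mathcal FG_0(\zeta_1)\Phi(U)_1=0.\tag{25}$$

The equation for $j=-1$ is its conjugate.

For bounded $(\Psi,\Omega)$, the first part of Eq 25 and the equations with $|j|\ne1$ define a contraction with constant $O^*(\epsilon)$. Its fixed point depends continuously on $(\Psi,\Omega)$ and satisfies

$$U=2\operatorname{Re}\big[(Av_++Bv_-)e^{i\phi}\big]+O^*(\epsilon).$$

We have $\zeta_1=c_n[1+\epsilon(i\Omega/\gamma-\mu+\alpha_0)+o(\epsilon)]$. By Eqs 19, 21 and 23, the second part of Eq 25, multiplied by $\gamma/(\epsilon c_n)$, converges locally uniformly to

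$$i\Omega\Psi-\gamma\big[(\mu+T-\alpha_0)\Psi-\mathcal N(\Psi)\big]=0.$$

This is the equation for solutions $\Psi e^{i\Omega t}$ of Eq 10. With the phase fixed by $A>0$, a hyperbolic equilibrium of Eq 22 is a nondegenerate zero of these four real equations. It has nonzero Brouwer degree and therefore persists for large $n$. Since $\langle e_\sigma,v_{\sigma'}\rangle\to\delta_{\sigma\sigma'}$, the directionality converges.

**Stability of periodic solutions.** A periodic solution of a delay equation is stable if its Floquet multiplier $1$ is algebraically simple and all other multipliers lie inside the unit circle. It is unstable if a multiplier lies outside [21, Chapter XIV].

The multipliers $e^{2\pi\lambda/\omega}$, with $|\operatorname{Im}\lambda|\le\omega/2$, correspond to nonzero periodic solutions $\tilde U$ of

$$(1-W/\zeta_j)\tilde U_j=-\epsilon\,[\Phi'(U)\tilde U]_j,\qquad\zeta_j=D(\lambda+ij\omega)/g.\tag{26}$$

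Fix a small $\delta'>0$. Suppose first that $\operatorname{Re}\lambda\ge0$ and $|\lambda|\ge\delta'$. All $\zeta_j$ then lie in $\mathcal Z$ and stay away from $c_*$, because $\pm i\omega_c$ are the only roots of $D=c_*$ in the closed right half-plane. Hence $\|\tilde U\|\le O^*(\epsilon)\|\tilde U\|$, and no such exponent exists.

For $|\lambda|<\delta'$, the $\zeta_j$ still lie in $\mathcal Z$, by continuity and homogeneity of $\Gamma$. Only $\zeta_{\pm1}$ are close to $c_*$. The elimination used for Eq 25, now linear, expresses $\tilde U$ through $\Psi^\pm=\zeta_{\pm1}^{-1}\mathcal F\tilde U_{\pm1}$. It leaves a $4\times4$ system that is analytic in $\lambda$:

$$\big(\zeta_{\pm1}-M(\zeta_{\pm1})\big)\Psi^\pm+\epsilon\,\mathcal FG_0(\zeta_{\pm1})[\Phi'(U)\tilde U]_{\pm1}=0.$$

The diagonal terms $\zeta_{\pm1}-c_n$ have modulus at least $|\lambda|/C-C\epsilon$, while all other terms are $O^*(\epsilon)$. Every zero of the determinant therefore has $\lambda=O^*(\epsilon)$, where Eq 23 applies.

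Put $\lambda=\epsilon\gamma_0\Lambda$, and multiply the two blocks of rows by $\gamma/(\epsilon c_n)$ and $\bar\gamma/(\epsilon c_n)$. By Eqs 18, 21 and 23, the matrix becomes $\Lambda-\mathcal J+o(1)$, uniformly in this range. Here $\mathcal J$ is the complexified Jacobian of Eq 10 in the frame rotating at frequency $\Omega$. Its eigenvalues are zero and the three eigenvalues of the equilibrium of Eq 22. By Rouché's theorem, the determinant has exactly four zeros, which converge to these values.

Time translation gives the exact exponent $\lambda=0$, which is thus a simple zero of the determinant. A second Floquet solution or a generalized one would make it a multiple zero. The multiplier $1$ is therefore algebraically simple. The other three exponents have real parts of the same signs as for Eq 22.

**Identification of the gains.** By Proposition 1, the roots of Eq 2 near $i\omega_c$ are

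$$\lambda=i\omega_c+\epsilon\gamma_0\gamma\big(\mu\pm\sqrt{b^2-a^2}\big)+o(\epsilon).$$

If $b>|a|$, the gains $g_N$ and $g_N'$ correspond to $\mu=-\Delta$ and $\mu=\Delta$. The gain in (b) corresponds to $\mu=(2s-1)\Delta$, which equals the stability boundary $2\Delta$ at $s=3/2$. If $b<|a|$, the gain in (c) corresponds to $\mu=s-\chi\sqrt{a^2-b^2}$. Parts (b) and (c) now follow from Section 4.5. ∎
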